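\documentclass[11pt,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cC}{\mathcal C}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\arsinh}{arsinh}

\begin{document}

\title[Two-way Billock--Tsou illusions near the Turing threshold]{Two-way Billock--Tsou illusions as ground states of a neural field just above the Turing threshold}
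\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Billock and Tsou found that a localized funnel induces an illusory tunnel, and that a localized tunnel induces an illusory funnel. In the Amari-type model of Tamekue, Prandi and Chitour, the first effect was obtained numerically, while symmetry forbids the second at weak coupling. We prove that the same equation, with static inputs, can produce both shapes slightly above the Turing threshold. We use a difference of Gaussians, a clipped linear response, and a cylindrical cortex whose circumference is a whole number of critical wavelengths. At the threshold, a saturating stimulus with enough rotational symmetry leaves rings whose amplitude tends to a constant $|A|\ge0$. At a small relative distance $\eps$ above the threshold, and at distances $\eps^{-1/4}\ll x_1\ll\eps^{-1/2}$ from the stimulus, every ground state is close to these rings plus a funnel of amplitude $m_0-|A|$, where $m_0$ is the smaller saturation level. The percept there is thus a tunnel if $|A|>m_0/2$ and a funnel if $|A|<m_0/2$. A Wiener--Hopf computation of $A$ then gives an open set of parameters for which a funnel and a tunnel of equal frequency and equal high contrast each induce the other shape, with any prescribed accuracy on an arbitrarily wide band. These parameters include the position of the edge of the stimulus. Illusory motion is not treated.

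\textbf{MSC codes.} 92C20, 35B36, 45G10, 45E10, 49J40.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Geometric hallucinations are commonly interpreted as patterns of activity in the primary visual cortex (V1). The map from the visual field to V1 is approximately a complex logarithm. It sends a fan of rays (a \emph{funnel}) and a family of concentric rings (a \emph{tunnel}) to two orthogonal families of stripes. In neural field models, such stripes arise spontaneously through a Turing instability \cite{EC,BCGTW}. An isotropic field without input has no preferred orientation, so it is natural to ask how a stimulus decides which pattern is seen.

\subsection{The experiments and earlier models}

Billock and Tsou \cite{BT} displayed a pattern in the centre or in the periphery of the visual field and flickered the empty remainder. Next to a funnel, observers saw a tunnel. Next to a tunnel, they saw a rotating funnel. The two shapes are thus perceptually opponent.

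Nicks \emph{et al.} \cite{Nicks} obtained an orthogonal response from amplitude equations, for a state-dependent forcing that fills the cortex. They treated localized forcing by simulation. Tamekue, Prandi and Chitour \cite{TPC,TPC2} considered a static additive input supported in half of the cortex, with a coupling weak enough to make the stationary state unique. They proved that linear response functions, and odd ones under a further smallness condition, do not turn a funnel into a tunnel. They found numerically that some other clipped linear functions do. The same framework has been applied to the MacKay effect \cite{TPC3} and to flickering inputs \cite{BP}.

Two gaps remain in \cite{TPC}. The passage from funnel to tunnel is not proved for any nonlinearity. The converse passage is impossible in that regime, as its concluding section points out, because a unique stationary state inherits the rotational invariance of a tunnel. We know of no proof that a single neural field with localized static inputs produces both effects.

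\subsection{Model, strategy, and presentation of the results}

We keep the equation of \cite{TPC}, which goes back to Amari \cite{Amari}:
\begin{equation}\label{NF}\tag{NF}
\partial_ta=-a+\mu\,\omega*f_{m,\alpha}(a)+I,\qquad f_{m,\alpha}(s)=\max(-m,\min(1,\alpha s)).
\end{equation}
Here $\omega$ is a difference of Gaussians, $0<m<\infty$, and the input $I$ is static and supported in $\{x_1\le0\}$. The variable $x_2$ represents an angle, so the cortex is a cylinder. We depart from \cite{TPC} by taking $\mu=(1+\eps)\mu_c$ slightly above the Turing threshold $\mu_c$. Stationary states need not be unique there, and we pay particular attention to \emph{ground states}, which minimize the usual Lyapunov function under local changes.

Put $m_0=\min(1,m)$ and let $q$ be the critical wavenumber. In the first two results, the circumference of the cylinder is a whole number $N$ of critical wavelengths. The stimulus saturates the response somewhere and has a rotational symmetry of order greater than $N$.

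\begin{enumerate}
\item \emph{The critical after-image} (Theorem~\ref{thm:critical}). For $\eps=0$ there is exactly one stationary state, and $\alpha a-\re(Ae^{iqx_1})\to0$ as $x_1\to+\infty$, for a constant $A$ with $|A|\le m_0$.

\item \emph{The half-amplitude law} (Theorem~\ref{thm:law} and Corollary~\ref{cor:law}). For small $\eps>0$ and $\eps^{-1/4}\ll x_1\ll\eps^{-1/2}$, every ground state satisfies locally
\begin{equation}\label{eq:intro}
\alpha a(x)\approx\re(Ae^{iqx_1})+(m_0-|A|)\cos(qx_2+\psi).
\end{equation}
Its zero level-set in this zone consists of rings if $|A|>m_0/2$, and of rays if $|A|<m_0/2$. In the first case, all stationary states have rings there.

\item \emph{Both illusions in one field} (Theorem~\ref{thm:main}). For a nonempty open set of parameters, every ground state for the funnel input of \cite{TPC} is a tunnel, and every ground state for the corresponding tunnel input is a funnel, on a band of the unstimulated region. The set can be chosen so that the band is arbitrarily wide and both patterns are arbitrarily close to pure stripes of amplitude $1/3$ in the variable $\alpha a$. It requires a large slope $\alpha$ and restricts the position of the edge of the tunnel input.
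\end{enumerate}

The mechanism is as follows. Saturated neurons fix the amplitude of every critical mode at the edge of the stimulus. A mode whose stripes are not perpendicular to the edge needs a distance of order $\eps^{-1/2}$ to change its amplitude. The funnel needs only $\eps^{-1/4}$, and it grows until it fills what remains of the linear range of $f_{m,\alpha}$.

These two lengths, and the resulting appearance of perpendicular rolls near a wall, are familiar from the asymptotic theory of convection \cite{NW,Segel,PZ,Cross,DW}. See \cite{SW} for a rigorous study of stripes at a parameter jump. In our problem the stimulus leaves a parallel amplitude $A$ of order one, and the equation becomes an obstacle problem. This produces the threshold $m_0/2$. The proofs use energy estimates and compactness, and assume no amplitude expansion.

Section~\ref{s:assumptions} gives the assumptions, and Section~\ref{s:prelim} studies the state at the threshold. Section~\ref{s:law} proves the half-amplitude law, which Section~\ref{s:both} applies to the experiments. Section~\ref{s:discussion} discusses the limitations. The Wiener--Hopf estimates are in Appendix~\ref{s:appendix}.

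\subsection{General notations}

The cortex is $\cC=\R\times(\R/\ell\Z)$, with measure $dx_1\,dx_2/\ell$ and scalar product $\langle\cdot,\cdot\rangle$. A \emph{band} is a set $\{X\le x_1\le X'\}$. In convolutions, functions on $\cC$ are viewed as periodic functions on $\R^2$. The coefficient of $e^{2\pi inx_2/\ell}$ in $v$ is written $[v]_n(x_1)$. We use $\widehat v(\xi)=\int v(x)e^{-i\xi\cdot x}dx$, and denote a convolution operator and its symbol by the same letter. The Heaviside function is $H$. Constants $C$ may depend on $\omega$, $m$ and the stimulus, but not on $\eps$.

\section{Assumptions on the parameters and on the visual stimuli}\label{s:assumptions}

\subsection{Parameters of the Amari-type equation}

We take
\[
\widehat\omega(\xi)=e^{-\sigma_1^2|\xi|^2/2}-\kappa e^{-\sigma_2^2|\xi|^2/2},\qquad 0<\sigma_1<\sigma_2,\quad \kappa\sigma_2^2>\sigma_1^2.
\]
This function has a positive maximum on a circle $|\xi|=q>0$, and $\mu_c=(\alpha\max\widehat\omega)^{-1}$. We write $\mu=(1+\eps)\mu_c$ with $0\le\eps\le1$. Except in Theorem~\ref{thm:main}, we assume that
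\begin{equation}\label{eq:res}
q=2\pi N/\ell\qquad\text{for an integer }N\ge1.
\end{equation}
Set $\tau=|\xi|^2-q^2$ and
\[
K=\frac{\widehat\omega}{\max\widehat\omega}=\frac{\sigma_2^2e^{-\sigma_1^2\tau/2}-\sigma_1^2e^{-\sigma_2^2\tau/2}}{\sigma_2^2-\sigma_1^2},\qquad P=1-K,\qquad P_\eps=P-\eps K.
\]
Then $P>0$ for $\tau\ne0$, and $P=c\tau^2+O(\tau^3)$ with $c=\sigma_1^2\sigma_2^2/8$. We shall also use the smooth symbols
\[
S=\sgn(\tau)\sqrt P,\qquad Z=\frac P{c\tau^2},\qquad W=-\frac S{c\tau}.
\]
The function $S-1$ is Schwartz. The symbols $Z$, $\xi Z$ and $W$ have all their derivatives in $L^2(\R^2)$, so their kernels are integrable with finite moments of every order. Moreover,
\begin{equation}\label{eq:Z}
Z=1\ \text{ on }\{|\xi|=q\},\qquad(\Delta+q^2)Z=WS,\qquad c(\Delta+q^2)^2Z=P.
\end{equation}

Let $u=\alpha a$, $J=\alpha I$ and $\Pi(s)=\max(-m,\min(1,s))$. A \emph{stationary state} is a bounded solution of $u=J+(1+\eps)K\Pi(u)$. We associate with it the firing rate $r=\Pi(u)$ and the excess $\nu=u-r$. They satisfy
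\begin{equation}\label{SS}\tag{SS}
P_\eps r+\nu=J,\qquad r=1\text{ where }\nu>0,\qquad r=-m\text{ where }\nu<0.
\end{equation}

\subsection{Visual stimuli and percepts}

The point of the visual field with polar coordinates $(\varrho,\vartheta)$ is mapped to $\frac\ell{2\pi}(\log\varrho,\vartheta)$. We translate the edge of the stimulus to $x_1=0$. Peripheral stimuli reduce to foveal ones by the reflection $x_1\mapsto-x_1$.

\begin{definition}
A stimulus $J\in L^\infty(\cC)$ is \emph{admissible} if
\begin{itemize}
\item[(H1)] $J=0$ for $x_1>0$;
\item[(H2)] $J$ is $\ell/n$-periodic in $x_2$ for some integer $n>N$;
\item[(H3)] the equation $Pr=J$ has no solution with values in $[-m,1]$.
\end{itemize}
\end{definition}

Condition (H2) covers all tunnels, and all funnels of wavenumber greater than $q$. Condition (H3) says that the stimulus saturates some neurons. It holds if $\|J\|_\infty>(1+\|K\|_1)\max(1,m)$, where $\|K\|_1$ is the $L^1$ norm of the kernel.

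As in \cite{TPC}, the percept is read from the zero level-set.

\begin{definition}
A function is a \emph{tunnel} on a band if it has strictly alternating signs on those circles $x_1=x^0+k\ell/(2N)$, $k\in\Z$, that lie in the band, for some $x^0$, and its zero set between two consecutive such circles is one closed $C^1$ graph over $x_2$. It is a \emph{funnel} on the band if its zero set there consists of exactly $2N$ disjoint $C^1$ graphs over $x_1$, each crossing the whole band, and it changes sign across each of them.
\end{definition}

\section{Preliminary results and the state at the threshold}\label{s:prelim}

In terms of the firing rate, the Lyapunov function of \eqref{NF} is Hopfield's energy \cite{Hopfield}. Here it is $\frac12\langle r,P_\eps r\rangle-\langle J,r\rangle$, under the constraint $-m\le r\le1$. It need not be finite on $\cC$, but its increment under a compactly supported perturbation $\phi$ is:
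\[
\cD(r;\phi)=\tfrac12\langle\phi,P_\eps\phi\rangle+\langle P_\eps r-J,\phi\rangle.
\]

\begin{definition}
A stationary state is a \emph{ground state} if $\cD(r;\phi)\ge0$ for every compactly supported $\phi$ with $-m\le r+\phi\le1$. It is \emph{minimal} if this holds for those $\phi$ that are supported in $\{x_1>0\}$. It is \emph{stable} if $\langle\phi,P_\eps\phi\rangle\ge0$ for every $\phi\in L^2(\cC)$ vanishing outside $U=\{-m<u<1\}$.
\end{definition}

Ground states are minimal and stable. If a state is not stable, the linearization $-1+(1+\eps)K\mathbf 1_U$ of \eqref{NF} has positive spectrum in $L^2(\cC)$.

\begin{proposition}\label{pro:existence}
Ground states exist for every $J\in L^\infty(\cC)$, whether or not \eqref{eq:res} holds.
\end{proposition}

\begin{proof}
Minimize the energy over functions with values in $[-m,1]$ that vanish for $|x_1|>j$. A minimizer $r_j$ exists because $K$ is compact on $L^2(\{|x_1|\le j\})$. It satisfies $r_j=\Pi(J+(1+\eps)Kr_j)$ for $|x_1|\le j$. The functions $Kr_j$ are bounded in $C^2$, so a subsequence of $r_j$ converges in $L^\infty_{\rm loc}$ to the rate $r$ of a stationary state. If $\phi$ is an allowed perturbation of $r$, then $\phi_j=(r+\phi-r_j)\mathbf 1_{\operatorname{supp}\phi}$ is one of $r_j$ for large $j$. Hence $\cD(r;\phi)=\lim\cD(r_j;\phi_j)\ge0$.
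\end{proof}

The next estimate is a variant of the IMS localization formula \cite{CFKS}. Its error involves only the second derivative of the weight.

\begin{lemma}\label{lem:loc}
Let $v\in L^\infty(\cC)$ be real, and let $\zeta(x_1)$ be continuous, piecewise affine and compactly supported. Then
\[
\Big|\int_\cC\zeta\,v\,Pv-\int_\cC\zeta\,(Sv)^2\Big|\le C\|v\|_\infty^2\,|\zeta''|(\R),
\]
where $|\zeta''|(\R)$ is the total variation of $\zeta'$.
\end{lemma}

\begin{proof}
The operator $S$ is convolution with an even signed measure $\mathsf s$ having finite moments, and $P=S^2$. For $y,y'\in\R^2$ put $y_\pm=(y\pm y')/2$. After a translation, the two integrals equal
\[
\iint\int_\cC\zeta(x+z)\,v(x+y_-)v(x-y_-)\,dx\,d\mathsf s(y)\,d\mathsf s(y'),
\]
with $z=y_-$ for the first and $z=-y_+$ for the second. The symmetry $(y,y')\mapsto(-y,-y')$ lets us replace $\zeta(x+z)$ by $\frac12(\zeta(x+z)+\zeta(x-z))$. This function differs from $\zeta$ by at most $\frac12|z|^2|\zeta''|(\R)$ in $L^1$.
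\end{proof}

Let $\cH$ be the finite-dimensional space of real trigonometric polynomials on $\cC$ whose wave vectors have length $q$. A bounded real solution of $Sv=0$ belongs to $\cH$, since its Fourier transform has finite support.

\begin{lemma}\label{lem:limit}
Assume (H1). Let $u_j$ be stationary states with $\eps_j\to0$, and let $Y_j\to+\infty$. Along a subsequence, $u_j(x_1+Y_j,x_2)$ converges in $C^1_{\rm loc}$ to some $w\in\cH$ with $-m\le w\le1$. The same translates of $r_j$ converge to $w$ locally uniformly, and those of $Zr_j$ converge to $w$ in $C^1_{\rm loc}$.
\end{lemma}

\begin{proof}
For $x_1>0$ we have $u_j=(1+\eps_j)Kr_j$, which gives compactness. The limit $w$ is a stationary state with $\eps=0$ and $J=0$. Let $r$ and $\nu$ be its rate and excess. Multiplying \eqref{SS} by $\zeta r$ with $\zeta=(1-|x_1|/L)_+$, we obtain from Lemma~\ref{lem:loc}
\[
\int\zeta\big((Sr)^2+m_0|\nu|\big)\le C/L.
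\]
Letting $L\to\infty$ gives $\nu=0$ and $w=r\in\cH$. The last assertion follows from dominated convergence and $Zw=w$.
\end{proof}

\begin{theorem}\label{thm:critical}
Assume \eqref{eq:res} and let $J$ be admissible. For $\eps=0$ there is exactly one stationary state $u_*$. There is $A=A(J)\in\C$ with $|A|\le m_0$ such that, with
\[
T(x_1)=\re(Ae^{iqx_1}),
\]
the function $u_*-T$ and its gradient tend to zero uniformly as $x_1\to+\infty$. As $\eps\to0$, the rates of all stationary states converge to $r_*$ in $L^\infty_{\rm loc}(\cC)$.
\end{theorem}

\begin{proof}
Let $u_*$ be a stationary state for $\eps=0$, as given by Proposition~\ref{pro:existence}. Let $u$ be any stationary state for any $\eps$, and put $v=r-r_*$. By \eqref{SS},
\[
Pv+\nu-\nu_*=\eps Kr,\qquad v(\nu-\nu_*)=|v|(|\nu|+|\nu_*|).
\]
Multiply the first identity by $\zeta v$, with $\zeta=(2-|x_1|/L)_+$. Lemma~\ref{lem:loc} gives
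\begin{equation}\label{eq:comparison}
\int_{|x_1|\le L}\big((Sv)^2+|v||\nu_*|\big)\le C\big(L^{-1}+\eps L\big),\qquad L>0.
\end{equation}
If $\eps=0$, it follows that $v\in\cH$ and that $v=0$ almost everywhere on $\{\nu_*\ne0\}$. This set has positive measure by (H3). As $v$ is analytic, $v=0$. This proves uniqueness. Convergence as $\eps\to0$ follows from uniqueness and the compactness of the functions $Kr$.

Next multiply the equation for $r_*$ by $\zeta r_*$, with $\zeta=\min(x_1,2L-x_1)_+$. Since $|\zeta''|(\R)=4$ and $\zeta J=0$, letting $L\to\infty$ gives
\begin{equation}\label{eq:moment}
\int_{x_1>0}x_1|\nu_*|<\infty.
\end{equation}
The bounded function $z=[Zr_*]_0$ solves $c(\partial^2+q^2)^2z=-[\nu_*]_0$ on $(0,\infty)$. A particular solution is
\[
\frac1c\int_{x_1}^\infty G(x_1-y)[\nu_*]_0(y)\,dy,\qquad G(y)=\frac{\sin qy-qy\cos qy}{2q^3},
\]
and it tends to zero by \eqref{eq:moment}. Its difference with $z$ is a bounded solution of the homogeneous equation. Thus $z-T\to0$ for some $A$.

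By uniqueness, $u_*$ has the periodicity (H2). Hence every limit $w\in\cH$ of its translates is independent of $x_2$. By Lemma~\ref{lem:limit}, such a limit equals the corresponding limit of translates of $z$, and so of $T$. This proves the asymptotics, and $-m\le w\le1$ gives $|A|\le m_0$.
\end{proof}

\section{Selection of the illusion above the threshold}\label{s:law}

In this section we assume \eqref{eq:res}, fix an admissible stimulus, and put
\[
b=m_0-|A|\ge0,\qquad d=(c/\eps)^{1/4}.
\]

\begin{theorem}\label{thm:law}
For every $\delta>0$ there is $M>1$ with the following property. Let $\eps>0$, let
\begin{equation}\label{eq:zone}
M\eps^{-1/4}\le X\le M^{-1}\eps^{-1/2},
\end{equation}
and let $u$ be a stationary state.
\begin{itemize}
\item[i.] There is $B\in\C$ with $|B|\le b$ such that
\begin{equation}\label{eq:profile}
\big\|u-T-\re(Be^{iqx_2})\big\|_{C^1(\{|x_1-X|\le M^{-1}\eps^{-1/4}\})}\le\delta.
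\end{equation}
\item[ii.] If $u$ is minimal, in particular if it is a ground state, one can take $|B|=b$.
\item[iii.] If $u$ is stable, one can take $|B|=b$ after moving $X$ by at most $3d$.
\end{itemize}
\end{theorem}

\begin{corollary}[Half-amplitude law]\label{cor:law}
There is $M$ such that, for all small $\eps>0$, the following holds on the band $M\eps^{-1/4}\le x_1\le M^{-1}\eps^{-1/2}$.
\begin{itemize}
\item[i.] If $|A|>m_0/2$, every stationary state is a tunnel.
\item[ii.] If $|A|<m_0/2$, every minimal state is a funnel.
\end{itemize}
Moreover, if $|A|<m_0$ and $\eps>0$ is small, no stationary state independent of $x_2$ is stable.
\end{corollary}

\begin{proof}
In the first case $b<|A|$. Choose $\delta$ so small that $q^2(|A|^2-(b+\delta)^2)>\delta^2$. By \eqref{eq:profile}, $u$ has the sign of $T$ at the extrema of $T$. At a zero of $u$ we have $|T|\le b+\delta$, so $|T'|>\delta$ and $\partial_1u$ has the sign of $T'$. For each $x_2$ there is therefore exactly one zero between consecutive extrema. The implicit function theorem shows that these zeros form a closed graph.

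In the second case $|B|=b>|A|$. The same argument in the variable $x_2$ gives exactly $2N$ zeros, all simple, on each circle $x_1=\text{const}$. They form $2N$ graphs over $x_1$. The last assertion follows from item iii of the theorem with $\delta<b$.
\end{proof}

We divide the proof of Theorem~\ref{thm:law} into four lemmas. Throughout, $u_j$ are stationary states, and
\begin{equation}\label{eq:sequence}
\eps_j\to0,\qquad X_j/d_j\to\infty,\qquad X_j\sqrt{\eps_j}\to0.
\end{equation}
Define the local funnel amplitude and its rescaling by
\[
B_j=2[Zr_j]_N,\qquad\cB_j(s)=B_j(X_j+d_js).
\]

\subsection{Only the funnel amplitude can change}

\begin{lemma}\label{lem:frozen}
For each fixed $L_0$, the following holds uniformly for $|x_1-X_j|\le L_0d_j$:
\[
u_j-T-\re\big(B_j(x_1)e^{iqx_2}\big)\to0\ \text{ in }C^1,\qquad r_j-u_j\to0,\qquad B_j'\to0,\qquad|B_j|\le b+o(1).
\]
\end{lemma}

\begin{proof}
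Take any $Y_j$ with $|Y_j-X_j|\le L_0d_j$, and put $L_j=\eps_j^{-1/2}$. Then $Y_j\to\infty$ and $Y_j/L_j\to0$. Let $v_j=r_j-r_*$ and $z_j=Zv_j$. By \eqref{eq:Z}, \eqref{eq:comparison} and the finite first moment of $W$,
\[
\|(\Delta+q^2)z_j\|_{L^2(\{|x_1|\le L_j/2\})}\le\|W\|_1\|Sv_j\|_{L^2(\{|x_1|\le L_j\})}+CL_j^{-1/2}\le CL_j^{-1/2}.
\]
On the Fourier mode $n$, the operator $\Delta+q^2$ acts as $\partial_1^2+q^2(1-n^2/N^2)$. For $|n|<N$ its homogeneous solutions are bounded. Theorem~\ref{thm:critical} gives $z_j\to0$ in $C^1_{\rm loc}$. Variation of constants and the Cauchy--Schwarz inequality thus yield
\[
\sup_{0\le x_1\le2Y_j}|[z_j]_n|\le o(1)+C(Y_j/L_j)^{1/2}\to0,\qquad|n|<N.
\]
Pass to a subsequence as in Lemma~\ref{lem:limit}, along which also $T(\cdot+Y_j)\to T_\infty$. The translates of $z_j$ converge to $w-T_\infty\in\cH$, which therefore contains only the modes $n=\pm N$. Hence $w=T_\infty+\re(Be^{iqx_2})$ with $B$ constant, and $B_j(\cdot+Y_j)\to B$ in $C^1_{\rm loc}$. The function $w$ takes both values $\pm(|A|+|B|)$, so $|B|\le b$. Since $Y_j$ was arbitrary, the lemma follows.
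\end{proof}

\begin{lemma}\label{lem:compact}
Suppose $b>0$, and put $\rho_j(s)=2\eps_j^{-1}[\nu_j]_N(X_j+d_js)$. Then, locally uniformly in $s$,
\begin{equation}\label{eq:amplitude}
\cB_j''''+\rho_j=\cB_j+o(1).
\end{equation}
A subsequence of $\cB_j$ converges in $C^2_{\rm loc}(\R)$ to a function $\cB$ with $|\cB|\le b$ and $\sup_s\|\cB\|_{H^2(s,s+1)}<\infty$.
\end{lemma}

\begin{proof}
For $x_1>0$, equations \eqref{eq:Z} and \eqref{SS} give $cB_j''''=2\eps_j[Kr_j]_N-2[\nu_j]_N$. Since $Kr_j=u_j/(1+\eps_j)$ there, Lemma~\ref{lem:frozen} gives \eqref{eq:amplitude}.

Where $\nu_j\ne0$, we have $\sgn(\nu_j)u_j\ge m_0$, and so $\sgn(\nu_j)\re(B_je^{iqx_2})\ge b-o(1)$. Integrating in $x_2$, we find for large $j$
\begin{equation}\label{eq:sign}
\re(\overline{\cB_j}\rho_j)\ge\tfrac b2|\rho_j|.
\end{equation}
Let $\zeta=\chi^4$, where $\chi$ is any translate of a fixed smooth cutoff equal to $1$ on $[0,1]$. Integration by parts gives
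\[
\re\int\zeta\overline{\cB_j}\cB_j''''=\int\zeta|\cB_j''|^2+2\re\int\zeta''\overline{\cB_j}\cB_j''-\frac12\int\zeta''''|\cB_j|^2\ge\frac12\int\zeta|\cB_j''|^2-C,
\]
because $|\zeta''|\le C\sqrt\zeta$ and $\cB_j$ is bounded. With \eqref{eq:amplitude} and \eqref{eq:sign}, this shows that $\int\zeta(|\cB_j''|^2+b|\rho_j|)\le C$ for large $j$. The constant does not depend on the translate. Thus $\cB_j$ is bounded in $W^{4,1}_{\rm loc}$, and the conclusions follow.
\end{proof}

\subsection{The funnel fills the remaining range}

For a compactly supported $\beta\in H^2(\R;\C)$, consider the perturbation
\[
\phi_j(x)=\re\big(\beta(s)e^{iqx_2}\big),\qquad s=(x_1-X_j)/d_j.
\]
It is supported in $\{x_1>0\}$ for large $j$. We have $\eps_j^{-1}P_{\eps_j}(\varsigma/d_j,q)\to\varsigma^4-1$ for each $\varsigma\in\R$, with a bound $C(1+\varsigma^4)$. Plancherel's theorem gives
\begin{equation}\label{eq:quadratic}
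\frac2{\eps_jd_j}\langle\phi_j,P_{\eps_j}\phi_j\rangle\to\int\big(|\beta''|^2-|\beta|^2\big).
\end{equation}
Also $\langle\nu_j,\phi_j\rangle=\frac12\eps_jd_j\re\int\overline\beta\rho_j$. Hence, by \eqref{SS} and Lemma~\ref{lem:compact},
\begin{equation}\label{eq:energy}
\frac4{\eps_jd_j}\cD(r_j;\phi_j)\to\int\big(e(\cB+\beta)-e(\cB)\big),\qquad e(\cB):=|\cB''|^2+b^2-|\cB|^2.
\end{equation}

\begin{lemma}\label{lem:min}
Suppose that $b>0$ and that the $u_j$ are minimal. If $\widetilde\cB\in H^2_{\rm loc}$ satisfies $|\widetilde\cB|\le b$ and equals $\cB$ outside $[-L,L]$, then $\int_{-L}^Le(\cB)\le\int_{-L}^Le(\widetilde\cB)$.
\end{lemma}

\begin{proof}
Take $0<\eta<1$ and a smooth compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-L,L]$. Let $\beta=(1-\eta\chi)\widetilde\cB-\cB$. We check that $-m\le r_j+\phi_j\le1$ for large $j$. On the support of $\chi$ we have $r_j=T+F+o(1)$, where $F=\re(\cB(s)e^{iqx_2})$.

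For $|s|\le L$,
\[
|r_j+\phi_j|\le|A|+(1-\eta)b+o(1)<m_0.
\]
For $|s|>L$ we have $\phi_j=-\eta\chi F$. At points where $F\ge0$,
\[
1\ge r_j\ge r_j+\phi_j\ge-|A|-o(1)>-m_0.
\]
At points where $F\le0$, likewise, $-m\le r_j\le r_j+\phi_j\le|A|+o(1)<m_0$.

So $\cD(r_j;\phi_j)\ge0$. Apply \eqref{eq:energy} and let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:liouville}
Under the hypotheses of Lemma~\ref{lem:min}, $\cB$ is a constant of modulus $b$.
\end{lemma}

\begin{proof}
Let $0\le\chi_L\le1$ equal $1$ on $[-L,L]$, vanish outside $[-L-1,L+1]$, and be bounded in $C^2$ uniformly in $L$. Compare $\cB$ with $(1-\chi_L)\cB+\chi_Lb$. The local $H^2$ bound of Lemma~\ref{lem:compact} gives $\int_\R e(\cB)<\infty$. Note that $e(\cB)\ge|\cB''|^2$.

For every $h>0$,
\[
|\cB'(s)|\le2b/h+\sqrt h\,\|\cB''\|_{L^2(s,s+h)}.
\]
Thus $\cB'\to0$ at $\pm\infty$. Since $b^2-|\cB|^2$ is integrable and Lipschitz, also $|\cB|\to b$.

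Choose an affine function $\psi_L$ with $|\psi_L'|\le\pi/L$ such that $\psi_L(\pm L)$ are arguments of $\cB(\pm L)$. Put $\widetilde\cB=(1-\chi_L)\cB+\chi_Lbe^{i\psi_L}$. The integral of $e(\widetilde\cB)$ over $[-L,L]$ is $O(L^{-3})$. On the two transition intervals, $\cB-be^{i\psi_L}$ tends to zero in $H^2$, so their contribution tends to zero as well. Lemma~\ref{lem:min} gives $\int_\R e(\cB)=0$. Hence $\cB$ is affine and $|\cB|=b$, so $\cB$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
If the theorem fails for some $\delta$, one of its items has counterexamples with $M=M_j\to\infty$. These satisfy \eqref{eq:sequence}, and the band in \eqref{eq:profile} has width $o(d_j)$.

If $b=0$, Lemma~\ref{lem:frozen} gives \eqref{eq:profile} with $B=0$, a contradiction. Let $b>0$. By Lemmas~\ref{lem:frozen} and~\ref{lem:compact}, for each fixed $s_0$ and large $j$ in a subsequence, \eqref{eq:profile} holds with centre $X_j+d_js_0$ and $B=\cB(s_0)$. Taking $s_0=0$ settles item i and, by Lemma~\ref{lem:liouville}, item ii.

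For item iii it suffices to find $s_0\in[-3,3]$ with $|\cB(s_0)|=b$. If there is none, then $|u_j|<m_0$ on $\{|x_1-X_j|\le3d_j\}$ for large $j$. The function $\beta(s)=\cos^2(\pi s/6)\mathbf 1_{[-3,3]}(s)$ satisfies
\[
\int|\beta''|^2=\tfrac13(\pi/3)^4\int|\beta|^2<\int|\beta|^2.
\]
By \eqref{eq:quadratic}, this contradicts stability.
\end{proof}

\section{Reproducibility of both of Billock and Tsou's illusions}\label{s:both}

After translation of the edge to $x_1=0$, the funnel and tunnel inputs are
\begin{equation}\label{eq:inputs}
I_F=\cos(\lambda x_2)H(-x_1),\qquad I_T=\cos(\lambda(x_1+\theta))H(-x_1),
\end{equation}
where $\lambda$ is a positive multiple of $2\pi/\ell$ and $\theta$ is the original position of the edge.

\begin{theorem}\label{thm:main}
Fix $\ell>0$, an integer $N\ge1$, $\delta>0$ and $\Lambda\ge2$, and put $q_N=2\pi N/\ell$. There are a wavenumber $\lambda$, a distance $X\ge\ell$, and a nonempty open set of parameters $(\sigma_1,\sigma_2,\kappa,m,\alpha,\mu,\theta)$ for which the following holds on the band $X\le x_1\le\Lambda X$.
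\begin{itemize}
\item[i.] Every ground state $a$ of \eqref{NF} with input $I_F$ is a tunnel. For some $\varphi$, it satisfies
\[
|\alpha a-\tfrac13\cos(q_Nx_1+\varphi)|<\delta.
\]
\item[ii.] Every ground state $a$ of \eqref{NF} with input $I_T$ is a funnel. On each sub-band of width $\ell$ it satisfies, for some $\psi$,
\[
|\alpha a-\tfrac13\cos(q_Nx_2+\psi)|<\delta.
\]
\end{itemize}
The reflected statements hold for the reflected, peripheral inputs.
\end{theorem}

We first compute $A$ for black and white gratings, and then return to \eqref{eq:inputs}.

\subsection{The critical amplitude of binary gratings}

Assume \eqref{eq:res}, $\sigma_2=\sqrt2\sigma_1$, $\frac12<\kappa\le1$ and $m<1$. This ratio of widths is the one used in the simulations of \cite{TPC}. Choose the unit of length so that $\sigma_1^2=2$. Then
\[
q^2=\log(2\kappa),\qquad K=2e^{-\tau}-e^{-2\tau},\qquad S=1-e^{-\tau},\qquad\|K\|_1\le8.
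\]
For $\lambda\in(q/N)\Z$ with $\lambda>q$, the stimuli
\[
J_F=10\sgn\cos(\lambda x_2)\,H(-x_1),\qquad J_T=10\sgn\cos(\lambda(x_1+\theta))\,H(-x_1)
\]
are admissible. Let $A_F$ and $A_T$ be their critical amplitudes.

\begin{proposition}\label{pro:binary}
\leavevmode
\begin{itemize}
\item[i.] For every $N\ge1$ and $\delta>0$, there are $\kappa\in(\frac12,1)$, $m\in(\frac13,\frac13+\delta)$, $\lambda$ and $\theta$ such that $|A_F|>m-\delta$ and $|A_T|<\delta$.
\item[ii.] Let $N$ be a multiple of $4$, $\kappa=1$, $m=0.52$ and $\lambda=9q/4$. Then $|A_F|=0.24/\log2>0.346$, and $|A_T|<0.04$ for a suitable $\theta$. In particular, $|A_T|<m/2<|A_F|$.
\end{itemize}
\end{proposition}

\begin{proof}
On $\{x_1<0\}$ the rate of a critical state must equal $g(x_2)$ for $J_F$ and $g(x_1+\theta)$ for $J_T$. Here $g$ is the square wave with values $1$ and $-m$:
\[
g(y)=c_0+c_1\sum_{j\text{ odd}}\frac{(-1)^{(j-1)/2}}j\cos(j\lambda y),\qquad c_0=\frac{1-m}2,\quad c_1=\frac{2(1+m)}\pi.
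\]
All sums below run over positive odd $j$. We extend these data by solving the linear equation $Pr=0$ on $\{x_1>0\}$. If the extension takes values in $[-m,1]$, it solves \eqref{SS} with $\eps=0$, and so it is $r_*$ by Theorem~\ref{thm:critical}. We use Proposition~\ref{pro:WH} and the functions $E$, $R$, $\Sigma$ and $\gamma$ introduced with it.

\smallskip
\emph{The tunnel input.} Let $h=Rg$, and choose $\theta$ to be a minimum point of $h$. Then $h'(\theta)=0$, so the extension has far-field amplitude $|\min h|$. Since $|R|=E$,
\begin{equation}\label{eq:minh}
\big|\min h-c_0E(0)+c_1E(\lambda)\big|\le c_1\sum_{j\ge3}\frac{E(j\lambda)}j.
\end{equation}
For $x_1>0$, the extension satisfies
\begin{equation}\label{eq:tunnelbound}
|r|\le|\min h|+c_0(2\kappa-1)\gamma(0)+c_1\Big(S(\lambda)\gamma(\lambda)+\sum_{j\ge3}\frac{\gamma(j\lambda)}j\Big).
\end{equation}
To bound the sums we use $E\le1/\tau$, inequality \eqref{eq:gammatail}, and
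\[
\sum_{j\ge3}j^{-2}<0.234,\qquad\sum_{j\ge3}j^{-3}<0.052.
\]

\smallskip
\emph{The funnel input.} Let $w_0$ be the extension of the constant $1$ given by Proposition~\ref{pro:WH}. For $x_1>0$,
\begin{equation}\label{eq:step}
\big|w_0-E(0)\cos(qx_1-\arg R(q))\big|\le(2\kappa-1)\gamma(0),
\end{equation}
and the left side tends to zero at infinity.

On multiples of $\cos(j\lambda x_2)$, the operator $K$ acts by an even kernel in $x_1$ with symbol $2p_je^{-\xi^2}-p_j^2e^{-2\xi^2}$, where $p_j=e^{q^2-j^2\lambda^2}$. Its $L^1$ norm is at most $n_j=2p_j+p_j^2$. In both cases below, $p_1\le1/7$. The contraction principle gives a function $w_j$, equal to $1$ for $x_1<0$ and fixed by this convolution for $x_1>0$. Seen from a point $x_1>0$, at most half of the absolute mass of the kernel lies on the negative axis. Hence
\[
\sup_{x_1>0}|w_j|\le\frac{n_j}{2(1-n_j)}.
\]
Since $2p_1e^{1/4}+p_1^2e^{1/2}<1/2$, the contraction also works with the weight $e^{x_1/2}$. It gives $|w_j|\le Cn_je^{-x_1/2}$ for $x_1>0$, with an absolute constant. The extension is
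\begin{equation}\label{eq:funnel}
r=c_0w_0(x_1)+c_1\sum_j\frac{(-1)^{(j-1)/2}}jw_j(x_1)\cos(j\lambda x_2).
\end{equation}
Its far-field amplitude is $c_0E(0)=c_0(2\kappa-1)/\log(2\kappa)$.

\smallskip
\emph{Proof of item i.} First evaluate the bounds at the limiting values $q=0$ and $m=1/3$. There $c_0=1/3$, $c_1=8/(3\pi)$ and $E(0)=1$. By \eqref{eq:minh},
\begin{align*}
\min h&\le\tfrac13-c_1(0.432-0.026)<0&&\text{if }\lambda^2=2,\\
\min h&\ge\tfrac13-c_1(0.317+0.018)>0&&\text{if }\lambda^2=3.
\end{align*}
For $2\le\lambda^2\le3$ we have $\Sigma(0)<2.314$ and $\Sigma(\lambda)<1.314$. It follows that
\[
S(\lambda)<0.951,\qquad\gamma(\lambda)<0.305,\qquad\gamma(j\lambda)<0.392/j\quad(j\ge3).
\]
The right side of \eqref{eq:tunnelbound} is therefore at most
\[
|\min h|+0.849\,(0.951\cdot0.305+0.092)<|\min h|+0.325.
\]
These bounds, and $\min h$ itself, are continuous in $(q,m,\lambda)$ up to $q=0$, because the series converge uniformly.

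Fix $m>1/3$ so close to $1/3$ that the strict inequalities persist and $m-c_0<\delta/2$. For $q=0$, the function $\min h$ vanishes at some $\lambda_0\in(\sqrt2,\sqrt3)$. Now let $\kappa\downarrow1/2$, so that $q\to0$, and let $\lambda$ be a point of $(q/N)\Z$ nearest to $\lambda_0$. Then $\min h\to0$, and \eqref{eq:tunnelbound} eventually gives $|r|<1/3<m$ for $x_1>0$. Hence $|A_T|=|\min h|\to0$.

For the funnel, $E(0)\to1$ and $R(q)\to1$. So $w_0-\cos qx_1\to0$ uniformly on $(0,\infty)$, by \eqref{eq:step}. The second term of \eqref{eq:funnel} has modulus less than $1/4$ for $x_1>0$. It has modulus less than $(m-c_0)/2$ for $x_1\ge L$, with $L$ independent of $q$. On $(0,L]$ we have $w_0\to1$. Hence $-m\le r\le1$ for small $q$, and $|A_F|=c_0E(0)\to c_0>m-\delta/2$.

\smallskip
\emph{Proof of item ii.} Here $c_0=0.24$, $c_1=0.9676\ldots$ and $\lambda^2-q^2=\frac{65}{16}\log2$. Direct substitution gives
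\[
c_0E(0)=0.3462\ldots,\qquad c_1E(\lambda)=0.3230\ldots,\qquad c_1\sum_{j\ge3}E(j\lambda)/j<0.015.
\]
Thus $|\min h|<0.04$. Further, $\Sigma(0)<2.785$ and $\Sigma(\lambda)<1.058$, so that
\[
\gamma(0)<0.426,\qquad\gamma(\lambda)<0.302,\qquad\gamma(j\lambda)<0.324/j\quad(j\ge3).
\]
For the tunnel and $x_1>0$, \eqref{eq:tunnelbound} gives
\[
|r|\le0.04+0.24\cdot0.426+0.968\,(0.941\cdot0.302+0.076)<0.5.
\]
For the funnel, $n_1<0.124$ and $\sum_jn_j/(2j(1-n_j))<0.071$. Hence, for $x_1>0$,
\[
|r|\le0.24\,(1.443+0.426)+0.968\cdot0.071<0.518.
\]
Both bounds are less than $m$, so both extensions are the critical rates.
\end{proof}

\subsection{From binary gratings to an open set of parameters}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the parameters of Proposition~\ref{pro:binary}.i with accuracy $\delta_1=\min(\delta,1)/10$, and rescale lengths so that the circumference is the given $\ell$. Then $q=q_N$ and $|A_T|<m/2<|A_F|$. Apply Theorem~\ref{thm:law} to $J_F$ and to $J_T$ with an accuracy $\delta_2\le\delta_1$, so small that the proof of Corollary~\ref{cor:law} works with $2\delta_2$. Choose $\eps>0$ small and $X\ge\ell$ so that, for both stimuli, $[X,\Lambda X]$ lies in the zone \eqref{eq:zone} and the bands in \eqref{eq:profile} have width at least $\ell$.

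With these choices, the conclusions of the theorem hold for all minimal states of $J_F$ and $J_T$, respectively. They also hold for every function within $\delta_2$ of such a state in $C^1(\{X\le x_1\le\Lambda X\})$.

Now let $(\sigma_1,\sigma_2,\kappa,m,\mu\alpha,\theta)$ tend to the chosen values along a sequence with $\alpha\to\infty$. Condition \eqref{eq:res} is not required along this sequence. Let $u_j$ be ground states for one of the inputs \eqref{eq:inputs}. The recurrent terms $\mu\alpha\,\omega*r_j$ are bounded in $C^2$. Hence $r_j$ converges almost everywhere on $\{x_1<0\}$ to the corresponding square wave. On $\{x_1>0\}$, a subsequence of $u_j$ converges in $C^1_{\rm loc}$. The limit of $r_j$ is then the rate of a stationary state for $J_F$ or $J_T$.

This state is minimal. Indeed, given an allowed perturbation $\phi$ supported in $\{x_1>0\}$, replace $r_j$ on its support by $\max(-m_j,r+\phi)$ and pass to the limit in $\cD\ge0$.

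Consequently there is $\alpha_0$ with the following property. If $\alpha>\alpha_0$ and the six parameters above are at distance less than $1/\alpha_0$ from their chosen values, every ground state is within $\delta_2$ of such a minimal state on the band. These conditions define the required open set.
\end{proof}

\begin{remark}
Starting from Proposition~\ref{pro:binary}.ii, the same proof gives the tunnel and funnel conclusions for an open set with $\kappa$ near the balanced value $1$ and $m$ near $0.52$, when $N$ is a multiple of $4$. The illusory rings are then wavy: the two amplitudes in \eqref{eq:intro} are about $0.35$ and $0.17$ for the funnel input. For the tunnel input they are below $0.04$ and above $0.48$.
\end{remark}

\section{Concluding remarks and discussion}\label{s:discussion}

The symmetry obstruction in \cite{TPC} comes from the weak coupling assumed there. Just above the threshold, the same equation can produce both of Billock and Tsou's shapes without orientation columns, adaptation or a time-dependent input. The two illusions have different origins. The tunnel is driven by the stimulus, and for the binary funnels of Section~\ref{s:both} its amplitude is
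\[
|A_F|=\frac{1-m}2\cdot\frac{2\kappa-1}{\log(2\kappa)}.
\]
The factor $1-m$ quantifies the asymmetry of the response function emphasized in \cite{TPC}. The funnel is spontaneous, and it dominates when the driven rings use less than half of the available amplitude.

Several limitations should be kept in mind. The open set in Theorem~\ref{thm:main} may be small, and it restricts the edge position $\theta$. This restriction has a reason. The mean of $h$ equals $|A_F|$, so whenever the linear extensions are valid for all $\theta$, some $\theta$ gives $|A_T|\ge|A_F|$. This suggests testing whether the width of the last ring of a tunnel stimulus affects the percept.

Our proofs use the exact linearity of $f_{m,\alpha}$ near zero, and we make no claim for general sigmoids. Theorem~\ref{thm:law} does not describe distances of order $\eps^{-1/2}$ or larger. We have not proved that a typical trajectory converges to a ground state. For merely stable states, the funnel of full amplitude $b$ is obtained on a sequence of bands, not on the whole zone. Finally, stationary states do not account for the reported rotation and pulsation.

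\appendix
\section{Complementary results: the half-line problem}\label{s:appendix}

We use the classical Wiener--Hopf factorization \cite{Krein}, together with an explicit bound on the remainder. Let $0<q^2\le\log2$. For $\xi\in\R$, put $\tau=\xi^2-q^2$, $S=1-e^{-\tau}$, $P=S^2$ and $E=S/\tau>0$. With $V=4\pi^2/3-1$, define
\[
\Sigma(\xi)=\frac12\Big(1-\tau+\sqrt{(1-\tau)^2+V}\Big),\qquad\gamma(\xi)=\frac1\pi\arsinh\Big(\frac2\pi\sqrt{\Sigma(0)\Sigma(\xi)}\Big).
\]
Both functions decrease with $|\xi|$. For $\tau>1$ we have $\Sigma\le V/(4(\tau-1))$, and so
\begin{equation}\label{eq:gammatail}
\gamma(\xi)\le\frac1{\pi^2}\sqrt{\frac{V\Sigma(0)}{\tau-1}}.
\end{equation}

\begin{proposition}\label{pro:WH}
There is a symbol $R$ with a real integrable kernel, jointly continuous in $(q,\xi)$ up to $q=0$, such that $|R|=E$, $R(0)=E(0)$, and the following holds. Let $g=\sum_{j\ge0}g_j\cos(j\lambda x+\varphi_j)$ be bounded and periodic. Then $h=Rg\in W^{2,\infty}(\R)$, and there is a bounded real function $r$ with $r=g$ for $x<0$ and $Pr=0$ for $x>0$. With
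\[
A=\frac{h(0)-ih'(0)/q}{R(q)},\qquad\text{where }|R(q)|=1,
\]
the function $r-\re(Ae^{iqx})$ tends to zero at $+\infty$, and
\begin{equation}\label{eq:WH}
|r(x)-\re(Ae^{iqx})|\le\sum_{j\ge0}|g_j|\,|S(j\lambda)|\,\gamma(j\lambda),\qquad x>0.
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: factorization.} Let $\mathcal A$ be the algebra of functions $\text{const}+\widehat p$, where $p$ is supported in $[0,\infty)$ and $x^np\in L^1$ for all $n\ge0$. It contains $(1+i\xi)^{-1}$ and is closed under exponentiation. If $F=\text{const}+\widehat p$ vanishes at a real point $\xi_0$, then $F/(\xi-\xi_0)\in\mathcal A$. Indeed, its kernel is $-i\int_x^\infty e^{i\xi_0(x-y)}p(y)\,dy$ for $x>0$.

The even function $\log((1+\xi^2)E)$ has all its derivatives in $L^2$. It is therefore the transform of a real even function $p_0$ with finite absolute moments. It depends continuously on $q\ge0$ in $H^1$, so $p_0$ does in $L^1$. Define
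\[
R(\xi)=(1+i\xi)^{-2}\exp\Big(2\int_0^\infty p_0(x)e^{-i\xi x}dx\Big),\qquad Q=(q^2-\xi^2)R,\qquad\Phi(\xi)=Q(-\xi).
\]
Then $R$ has the stated properties, $Q\in\mathcal A$, $Q(\infty)=1$ and $P=\Phi Q$. The function $\Phi$ is bounded and holomorphic in the upper half-plane. On $\R$ we have $|\Phi|=|S|\le1$, so $|\Phi|\le1$ in the whole half-plane.

Let $\mathsf a(\xi)$ be the affine function equal to $1/R$ at $\pm q$. Apply the division property to $(1+i\xi)^{-2}(1/R-\mathsf a)\in\mathcal A$. This gives
\begin{equation}\label{eq:inverse}
1/R=\mathsf a+(q^2-\xi^2)(1+\widehat k),\qquad k\in L^1(0,\infty).
\end{equation}

\smallskip
\emph{Step 2: the extension.} We have $h''+q^2h=Qg\in L^\infty$. Let $\widetilde h$ equal $h$ for $x<0$ and $h(0)\cos qx+q^{-1}h'(0)\sin qx$ for $x>0$. Then $\widetilde h\in W^{2,\infty}$ and $\widetilde h''+q^2\widetilde h=\mathbf 1_{x<0}\,Qg$. Define $r=R^{-1}\widetilde h$ by \eqref{eq:inverse}. It is bounded and real.

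The kernel of $R^{-1}$ is supported in $[0,\infty)$, so $r=g$ for $x<0$. The kernel of $\Phi$ is supported in $(-\infty,0]$, so $Pr=\Phi(\mathbf 1_{x<0}\,Qg)$ vanishes for $x>0$. By \eqref{eq:inverse},
\[
r(x)-\re(Ae^{iqx})=\int_0^\infty k(x+y)\,(Qg)(-y)\,dy,\qquad x>0.
\]
This tends to zero at infinity. Since $|Q|=|S|$, Fej\'er summation of the Fourier series of $Qg$ reduces \eqref{eq:WH} to
\begin{equation}\label{eq:kbound}
\Big|\int_0^\infty k(x+y)e^{-i\varsigma y}dy\Big|\le\gamma(\varsigma),\qquad x>0,\ \varsigma\in\R.
\end{equation}

\smallskip
\emph{Step 3: a formula for $k$.} From \eqref{eq:inverse} and $1/Q=\Phi/P$,
\[
\widehat k=\Big[\Phi\Big(\frac1P-1\Big)-\frac{\mathsf a}{q^2-\xi^2}\Big]+(\Phi-1).
\]
The last term does not contribute to $k(x)$ for $x>0$. The nonreal zeros of $P$ satisfy $\xi^2=q^2+2\pi in$ with $n\ne0$, and so have $|\im\xi|>1$. The bracket is thus holomorphic for $0<\im\xi\le1$. It is continuous up to $\R$, the singularities at $\pm q$ cancelling by the choice of $\mathsf a$, and it is $O(1/|\xi|)$. Move the inversion integral to $\im\xi=1$, where the rational term contributes nothing for $x>0$. We obtain
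\[
k(x)=\frac1{2\pi}\int_{\im\xi=1}\Phi(\xi)\Big(\frac1{P(\xi)}-1\Big)e^{i\xi x}d\xi,\qquad x>0.
\]

For $y\in\R$, let $\xi_y$ be the square root of $q^2+y+i\pi$ in the first quadrant. Deform the line to the two hyperbolas traced by $-\overline{\xi_y}$ and $\xi_y$, running from $-\infty$ to $i\infty$ and then to $+\infty$. No zero of $P$ is crossed. The integrand decays like a Gaussian at the horizontal ends, and exponentially at $i\infty$.

At the points $\xi_y$ and $-\overline{\xi_y}$ we have $1/P=(1+e^{-y})^{-2}$. This is the distribution function of the maximum $Y$ of two independent standard logistic variables, for which $\mathbb EY=1$ and $\mathbb EY^2=\pi^2/3$. Write $1/P-1=-\mathbb P(Y>y)$ and apply Fubini's theorem. By Cauchy's theorem, the part of the contour with $y<Y$ can be replaced by the horizontal segment joining its endpoints. Thus
\begin{equation}\label{eq:k}
k(x)=-\frac1{2\pi}\,\mathbb E\int_{-\overline{\xi_Y}}^{\xi_Y}\Phi(\xi)e^{i\xi x}d\xi.
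\end{equation}

\smallskip
\emph{Step 4: the estimate.} Put $s_\varsigma=\re\sqrt{\xi_Y^2-\varsigma^2}$, so that $\xi_Y=s_0+i\eta$ with $\eta=\pi/(2s_0)$. By \eqref{eq:k} and $|\Phi|\le1$, the left side of \eqref{eq:kbound} is at most $\mathbb E\,\Theta/(2\pi)$, where
\[
\Theta=\int_{-s_0}^{s_0}\frac{ds}{|s+i\eta-\varsigma|}=\arsinh\frac{s_0+\varsigma}\eta+\arsinh\frac{s_0-\varsigma}\eta.
\]
The addition formula gives
\[
\cosh\Theta-1=\frac{|\xi_Y^2-\varsigma^2|+\re(\xi_Y^2-\varsigma^2)}{\eta^2}=\frac{2s_\varsigma^2}{\eta^2},
\]
that is, $\Theta=2\arsinh(\frac2\pi s_0s_\varsigma)$. With $\tau=\varsigma^2-q^2$, Jensen's inequality yields
\[
\mathbb Es_\varsigma^2=\frac12\,\mathbb E\Big(Y-\tau+\sqrt{(Y-\tau)^2+\pi^2}\Big)\le\Sigma(\varsigma).
\]
The concavity of $\arsinh$ on $[0,\infty)$ and the Cauchy--Schwarz inequality now give \eqref{eq:kbound}.
\end{proof}

\end{document}
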